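# With Small Damping and Random Step Sizes, Full-Batch Adam and RMSProp Fall to Chance on Generic Overparameterized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods generalize worse than gradient descent on some specially constructed problems. We show that for Adam and RMSProp, no construction is needed once the step sizes are random. Consider full-batch least-squares classification with $n\ge2$ examples and $d>n$ features. Draw $T$ step sizes independently and uniformly from $[0,\alpha]$, and then decay the step size slowly to zero. Assume that $\beta_1<\beta_2$ and that the damping $\epsilon>0$ is below an explicit threshold depending on the data and on $\alpha$. For almost every data matrix, the training loss tends to zero, yet the label predicted for each point outside the span of the data is a fair coin up to $O(1/\sqrt T)$. The expected test error therefore tends to one half whenever the features have a density, even if gradient descent makes no errors. If the features are written in a random basis, the same limit holds for steps drawn from an arbitrarily narrow interval, with a correspondingly smaller threshold. Our constants depend on the problem and are not explicit.

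## 1 Introduction

Wilson et al. [1] exhibited a separable classification problem on which gradient descent has zero test error, while AdaGrad, RMSProp and Adam have error close to one half. Their example is delicate. Each training point carries private features, whose number is chosen so that all gradients along the trajectory are proportional. Changing the example can reverse the ranking of the methods [2]. How large is the class of problems on which adaptivity leads to chance-level prediction?

For Adam [3] and RMSProp [4], we show that this class is about as large as it could be. We study full-batch least squares under schedules that have a long plateau followed by a decay, with the steps on the plateau drawn at random from an interval. We assume that the damping constant is positive and below an explicit threshold. Apart from this, our conditions on an overparameterized data matrix exclude only a set of measure zero.

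We have three main findings. First, the weights spread out along every direction that the training data leave unconstrained, although the gradients are exact. Second, if the interval of step sizes starts at zero, the deviation from the minimum norm solution has a distribution that asymptotically does not depend on the labels. Each new prediction then becomes a fair coin. Third, decaying the step size afterwards can drive the training loss to zero, but it does not repair the predictions.

## 2 Background

Let $X\in\mathbb R^{n\times d}$ with $2\le n<d$, let $y\in\{-1,1\}^n$, and consider the loss $R_S[w]=\frac12\|Xw-y\|^2$. Starting from $w_0=m_0=v_0=0$, both methods compute $g_k=\nabla R_S[w_{k-1}]$ and set
$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
u_k&=\hat m_k/(\sqrt{\hat v_k}+\epsilon), & w_k&=w_{k-1}-\alpha_ku_k .
\end{aligned}
$$
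Operations on vectors are entrywise, $\circ$ is the entrywise product, and $g[j]$ is the $j$th entry of $g$. Adam uses $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$. RMSProp uses $\beta_1=0$, $\hat m_k=m_k$ and $\hat v_k=v_k$. We always assume $0\le\beta_1<\beta_2<1$ and $\epsilon>0$.

Fix an interval $I=[\alpha_-,\alpha_+]$ with $\alpha_-\ge0$ and width $\omega>0$. In a *plateau schedule* of length $T$, the steps $\alpha_1,\dots,\alpha_T$ are independent and uniform on $I$. The later steps form any deterministic sequence in $[0,\alpha_+]$, which may depend on $T$. The schedule *decays slowly* if $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

### 2.1 Related Work

The closest result is the example of Wilson et al. [1], which also concerns full-batch least squares but takes $\epsilon=0$. Zou et al. [5] separate Adam from gradient descent on a particular data model for convolutional networks. Both results rely on the design of the distribution. Shah et al. [2] study the component of the weights outside the span of the data. They prove that it converges under decay assumptions on the preconditioner and the error, and they leave the other cases open. We identify a regime in which it spreads without bound for generic data.

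A second line of work characterizes implicit bias. Gunasekar et al. [6] show that the bias of AdaGrad depends on the step size and initialization. Zhang, Zou and Cao [7] prove an $\ell_\infty$ margin bias for Adam with exponentially tailed losses, and Gronich and Vardi [8] show that such biases depend on the schedule. Li, Wen and Lyu [9] and Zhang et al. [10] derive small-step limits for motion along a manifold of minimizers. That motion is driven by gradient noise, which is absent here.

The failure of adaptive methods to settle at large step sizes is well documented [11]. For RMSProp on positive definite quadratics, Loh et al. [12] prove instability and the existence of a trapping region. Our Lemmas 3.1 and 4.1 play similar roles for random steps. Random scaling of updates has been used for other purposes in optimization theory [13].

Our probabilistic tools are classical: drift conditions and control models for Markov chains [14], splitting [15], and coupling [16]. Lemma 4.3 uses the standard cone argument for unstable manifolds [17]. The new work lies in showing that Adam and RMSProp meet the hypotheses of these tools on generic data.

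## 3 The generic price of adaptivity

Write $A=X^TX$, let $\mathcal R$ be the row space of $X$, and let $\mathcal Z=\ker X$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $XX^T$. A *sign vector* is a nonzero element of $\{-1,0,1\}^d$. We call $X$ *generic* if the following hold.

- **(G1)** $XX^T$ has $n$ distinct positive eigenvalues.
- **(G2)** $\mathcal R$ contains no sign vector.
- **(G3)** $(A\sigma)[i]\,(A\sigma')[j]\ne(A\sigma)[j]\,(A\sigma')[i]$ whenever $i\neq j$ and $\sigma,\sigma'$ are sign vectors with disjoint supports.

Almost every $X$ is generic. This is standard for (G1) and (G2). For (G3), the difference of the two sides is a polynomial in $X$. When $n=2$ it equals $\det[X_{\cdot i},X_{\cdot j}]\det[X\sigma,X\sigma']$, which is not identically zero. Adding zero rows shows the same for larger $n$.

### 3.1 Non-adaptive methods

Gradient descent never leaves $\mathcal R$. Under any slowly decaying schedule, it converges to the minimum norm solution $w^{\rm SGD}=X^T(XX^T)^{-1}y$. Neither the length of the plateau nor its randomness affects this limit.

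### 3.2 Adaptive methods

The adaptive methods also solve the training problem. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Suppose $X$ has rank $n$. Then $u_k$ and $Xw_k$ are bounded, uniformly over $k$ and over all step sequences in $[0,\alpha_+]$. If the steps decay slowly, then $Xw_k\to y$.*

Our main result describes the deviation $e_k(y)=w_k-w^{\rm SGD}$ obtained with labels $y$. We write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors.

**Theorem 3.2.** *Let $X$ be generic, and run Adam or RMSProp with a plateau schedule of length $T$. Suppose that*
$$
0<\epsilon<\tfrac18(1-\beta_1)\lambda\omega. \tag{3.1}
$$
*There is a constant $C=C(X,I,\beta_1,\beta_2,\epsilon)$ such that for all $k\ge T$ and all $y,y'\in\{-1,1\}^n$:*

*(a) for every $z\in\mathcal Z$, $\ \mathrm{TV}\big(e_k(y),\,e_k(y)+z\big)\le C(1+\|z\|)/\sqrt T$;*

*(b) if $\alpha_-=0$, then $\mathrm{TV}\big(e_k(y),\,e_k(y')\big)\le C/\sqrt T$.*

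Thus the learned weights are the minimum norm solution plus a widely dispersed vector. In case (b), that vector carries almost no information about the labels. Section 4 gives the proof.

Some condition like (3.1) is needed. Consider RMSProp with $\alpha_+\le\epsilon/\Lambda$. Since $\langle u_k,Au_k\rangle\le\Lambda\langle g_k,u_k\rangle/\epsilon$, step $k$ lowers the loss by at least $\frac12\alpha_k\langle g_k,u_k\rangle$. The denominators of $u_k$ are bounded above and below, so this is at least $c\,\|Xw_{k-1}-y\|\,\|w_k-w_{k-1}\|$ for a constant $c>0$. The residual norm therefore falls by at least $c\|w_k-w_{k-1}\|$. The whole trajectory has length at most $\|y\|/c$, and (a) fails.

### 3.3 Adaptivity can forget

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $\alpha_-=0$ and $x\notin\mathcal R$. For all $k\ge T$, each of the events $\langle w_k,x\rangle>0$ and $\langle w_k,x\rangle<0$ has probability $\frac12+O(1/\sqrt T)$, with a constant that also depends on $x$.*

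**Proof.** Put $D=\langle e_k(y),x\rangle$. Given $b\ge0$, choose $z\in\mathcal Z$ with $\langle z,x\rangle=2b+1$. Part (a) gives
$$
\mathbb P[|D|\le b]\le\mathbb P[D\le b]-\mathbb P[D+2b+1\le b]=O(1/\sqrt T). \tag{3.2}
$$
Since $e_k(-y)=-e_k(y)$, part (b) gives $\mathbb P[D>b]=\mathbb P[D<-b]+O(1/\sqrt T)$. Now take $b=|\langle w^{\rm SGD},x\rangle|$. ∎

**Corollary 3.4.** *Draw $n$ examples independently from any distribution on $\mathbb R^d\times\{-1,1\}$ whose features have a density, where $2\le n<d$. For almost every sample satisfying (3.1), the expected test error of $w_k$ tends to $\frac12$ as $T\to\infty$, uniformly in $k\ge T$, in each of the following cases.*

*(i) We have $\alpha_-=0$, and the expectation is over the steps.*

*(ii) The interval $I$ is arbitrary, all feature vectors are multiplied by one uniformly random orthogonal matrix $O$, and the expectation is over the steps and $O$.*

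**Proof.** Almost surely $X$ is generic and the test point $x$ lies outside $\mathcal R$. Case (i) follows from Corollary 3.3 and dominated convergence.

For (ii), Fubini's theorem shows that for almost every $X$, the matrix $XO^T$ is generic for almost every $O$. It has the same $\lambda$ as $X$. Split $x=x^\parallel+x^\perp$ along $\mathcal R\oplus\mathcal Z$. For fixed $O$, Lemma 3.1 bounds $\langle w_k,Ox^\parallel\rangle$. Inequality (3.2) does not use $\alpha_-=0$, and it shows that $|\langle w_k,Ox^\perp\rangle|\to\infty$ in probability. So the second term determines the prediction with probability tending to one.

Now replace $O$ by $OF$, where $F$ is the identity on $\mathcal R$ and minus the identity on $\mathcal Z$. This preserves the law of $O$ and the rotated training set, and it negates $\langle w_k,Ox^\perp\rangle$. The two signs are therefore equally likely. ∎

These results cover very easy problems. Let $d=6n$ and $x=y(\mu+\zeta/4)$, where $\mu$ is a unit vector and $\zeta$ is uniform in the unit ball. Let $P$ project onto the orthogonal complement of $\zeta_1,\dots,\zeta_n$. The vector $P\mu/\|P\mu\|^2$ interpolates the data, and $\|P\mu\|^2\to5/6$ in probability as $n\to\infty$. Hence $\|w^{\rm SGD}\|<2$ with high probability. In that event every test point satisfies
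$$
y\langle w^{\rm SGD},x\rangle=1+\tfrac14\langle w^{\rm SGD},\zeta-\zeta_1\rangle>0,
$$
so gradient descent has zero test error.

Projecting the data orthogonally to $\mu$ and applying the Bai–Yin law [18] gives $\lambda\ge(1-6^{-1/2})^2/16-o(1)>0.02$ with high probability. For Adam's defaults $\beta_1=0.9$, $\beta_2=0.999$ and $\epsilon=10^{-8}$, condition (3.1) then holds once $\omega\ge4\cdot10^{-5}$. With steps uniform on $[0,0.002]$ followed by a slow decay, Adam fits the training set while its expected test error tends to one half. If $\mu$ is uniformly random and we average over it, the same holds for steps within five percent of $0.001$.

## 4 Why the iterates wander

We now prove Theorem 3.2, and its assumptions are in force throughout. The letters $c$ and $C$ denote positive constants independent of $T$.

A *state* is a triple $s=(e,m,v)$ with $v\ge0$ in the vector space
$$
\mathcal E=\mathbb R^d\times\mathcal R\times\operatorname{span}\{g\circ g':g,g'\in\mathcal R\}.
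$$
When $\beta_1=0$ we omit the component $m$ everywhere. The *gradient* of the state is $g=Ae$, and its *residual* is $Xe$. Without bias correction, a step of size $\alpha$ is the map
$$
\Phi_\alpha(s)=\Big(e-\alpha\frac{m^+}{\sqrt{v^+}+\epsilon},\ m^+,\ v^+\Big),\qquad
\begin{aligned}m^+&=\beta_1m+(1-\beta_1)g,\\ v^+&=\beta_2v+(1-\beta_2)g^2.\end{aligned}
$$
Adam's true step differs from $\Phi_\alpha$ by two scalar factors that tend to one. Both maps commute with adding $z\in\mathcal Z$ to $e$, which we write as $s+z$. The labels enter only through the initial state $(-w^{\rm SGD},0,0)$.

Call $s$ *live* if $m^+\ne0$, and put $V(s)=\|m^+\|^{-1/2}$. The initial state is live. Call $s$ *attainable at time $k$* if, up to translation by $\mathcal Z$, it occurs at time $k$ for some labels and some steps in $I$. By Lemma 3.1, the attainable states form a bounded set modulo $\mathcal Z$. In particular $V\ge c$ on them. Finally, let $P_{k,N}(s)$ be the law of the true state at time $k+N$, starting from $s$ at time $k$ and using independent uniform steps in $I$.

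### 4.1 The iterates do not settle

**Lemma 4.1.** *There are $\theta<1$ and $C_0$ such that for every $N$ and every live state $s$ attainable at time $k$,*
$$
\int V\,dP_{k,N}(s)\le C_0\theta^NV(s)+C_0 .
$$

**Proof.** Let $\mathbb E_j$ denote expectation given the first $j-1$ steps, which determine $g_j,m_j,v_j,u_j$. Put $M_j=\|m_j\|^{-1/2}$ and $h_j=\|\hat v_j\|_\infty^{1/2}+\epsilon$. Since $m_j\in\mathcal R$,
$$
\|Au_j\|\ge\lambda\langle m_j,u_j\rangle/\|m_j\|\ge\lambda\|m_j\|/h_j .
$$
We have $m_{j+1}=\beta_1m_j+(1-\beta_1)(g_j-\alpha_jAu_j)$. Projecting onto $Au_j$ shows that $\|m_{j+1}\|\ge(1-\beta_1)|\alpha_j-a|\,\|Au_j\|$ for a number $a$ determined by the earlier steps. For every $a$ we have $\mathbb E|\alpha_j-a|^{-1/2}\le\sqrt{8/\omega}$. Thus the states stay live almost surely, and
$$
\mathbb E_jM_{j+1}\le\sqrt{h_j/h_*}\,M_j,\qquad h_*=\tfrac18(1-\beta_1)\lambda\omega. \tag{4.1}
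$$

By (3.1), we can choose $\theta\in(0,1)$ with $\epsilon<\theta^2h_*$. The gradients are bounded, and $(1-\beta_1)g_i=m_i-\beta_1m_{i-1}$. Hence there are $\delta>0$ and $\ell$ such that $h_j\le\theta^2h_*$ whenever $\|m_i\|<\delta$ for all $j-\ell\le i\le j$.

Let $B_{j,t}$ be the event that $\|m_i\|<\delta$ for all $j<i\le t$. On this event, all but the first $\ell+1$ factors in (4.1) are at most $\theta$, and those first factors are bounded. Iterating gives
$$
\mathbb E_j[M_t\mathbf 1_{B_{j,t}}]\le C\theta^{t-j}M_j .
$$
Split according to the last index $j\in(k+1,t]$ with $\|m_j\|\ge\delta$, if there is one. This yields
$$
\mathbb E_{k+1}M_t\le C\theta^{t-k-1}M_{k+1}+C\delta^{-1/2}/(1-\theta).
$$
Take $t=k+N+1$. ∎

### 4.2 The step sizes move the whole state

The lemma of Wilson et al. [1] describes trajectories on which the ratios $v[j]/g[j]^2$ are all equal. For generic data, these ratios can be made all different. The coordinates of the preconditioner then relax in distinguishable ways, and scalar step sizes can move the state in every direction. Appendix B proves the following precise version.

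**Proposition 4.2.** *From every live state, some finite sequence of maps $\Phi_\alpha$ with $\alpha\in I$ leads to a state $s'$ with $v>0$ and the following property. For some $N$, the derivative of*
$$
(\alpha_1,\dots,\alpha_N)\mapsto\Phi_{\alpha_N}\cdots\Phi_{\alpha_1}(s')
$$
*is onto $\mathcal E$ at some interior point of $I^N$.*

### 4.3 All runs share a target

**Lemma 4.3.** *Suppose $\alpha_-=0$. There is a vector $r^*\neq0$ such that, from every live state, the maps $\Phi_\alpha$ with $\alpha\in I$ can bring the residual arbitrarily close to $r^*$.*

**Proof.** Fix a live state, and let $\mathcal C$ be the closure of the set of residuals reachable from it. Write $\varphi(g)=g/(|g|+\epsilon)$. Steps of size zero fix $e$ and drive $(m,v)$ to $(g,g^2)$. Taking many of them and then one step of size $t$ shows that $\mathcal C$ is invariant under
$$
\psi_t(r)=r-tX\varphi(X^Tr),\qquad 0\le t\le\alpha_+ .
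$$
These maps are $C^1$ and Lipschitz, and they fix the origin. Note that (3.1) gives $\alpha_+>8\epsilon/\lambda$.

By Proposition 4.2, $\mathcal C$ has nonempty interior. For $t=\epsilon/(2\Lambda)$, the Jacobian of $\psi_t$ is symmetric with eigenvalues in $[\frac12,1)$. This map is therefore open, and it is a contraction on every ball about the origin. So $\mathcal C$ has interior points arbitrarily close to $0$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XX^T$, and let $q$ be a unit eigenvector for $\lambda_1$. Let $\Psi$ be the composition of the maps $\psi_{\epsilon/\lambda_i}$ for $i\ge2$ and $l$ copies of $\psi_{\alpha_+}$. Then
$$
D\Psi(0)=\nu qq^T,\qquad \nu=(1-\alpha_+\lambda_1/\epsilon)^l\prod_{i\ge2}(1-\lambda_1/\lambda_i).
$$
By (G1), we can choose $l$ so that $\nu\le-2$.

Write $\pi(r)=\langle r,q\rangle$, $r^\perp=r-\pi(r)q$, and $\|r\|_*=\max(|\pi(r)|,\|r^\perp\|)$. Choose $B=\{\|r\|_*\le\rho\}$ so small that $\Psi-D\Psi(0)$ is $\frac12$-Lipschitz on $B$ in this norm. If two points of $B$ differ by $\Delta$ and their images differ by $\Delta'$, then
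$$
|\pi(\Delta')-\nu\pi(\Delta)|\le\tfrac12\|\Delta\|_*,\qquad\|\Delta'^\perp\|\le\tfrac12\|\Delta\|_* . \tag{4.2}
$$
Call $\Delta\neq0$ *horizontal* if $|\pi(\Delta)|\ge\|\Delta^\perp\|$. By (4.2), a horizontal difference stays horizontal and grows by a factor of at least $\frac32$. If $\Delta'$ is not horizontal, then $\|\Delta'\|_*\le\frac12\|\Delta\|_*$.

Let $W$ be the set of points of $B$ that have backward $\Psi$-orbits in $B$ of every finite length. Two points of $W$ with the same value of $\pi$ must coincide. Indeed, none of their earlier differences is horizontal, so their distance is at most $2^{1-L}\rho$ for every $L$. Put $\rho'=\rho/(2|\nu|)$. It remains to show that $\mathcal C$ contains a point of $W$ with $\pi=\rho'$. By uniqueness, that point does not depend on the starting state, and we can call it $r^*$.

Choose two points of $\mathcal C$ near $0$ that differ by a nonzero multiple of $q$. Their difference is horizontal, so the orbit of one of them, say $a$, leaves $B$. Join $a$ to $\Psi(a)$ by raising the parameter of each factor $\psi_t$ in turn from zero to its full value. This path lies in $\mathcal C$ and within $C\|a\|$ of the origin. Its successive images under $\Psi$ form a continuous path $\Gamma:[0,\infty)\to\mathcal C$ with $\Gamma(t+1)=\Psi(\Gamma(t))$.

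Let $\tau$ be the first time that $\|\Gamma\|_*=\rho$. Then $\tau$ is finite, and $\tau\to\infty$ as $a\to0$. Apply (4.2) to $\Gamma(\tau-1)$ and $0$. It shows that $|\pi(\Gamma(\tau))|=\rho$, and that $\pi(\Gamma(\tau-1))$ has the opposite sign and magnitude at least $\rho'$. Hence $\pi(\Gamma(t))=\rho'$ for some $t\in[\tau-1,\tau]$. This point has a backward orbit in $B$ of length $\lfloor\tau-1\rfloor$. Let $a\to0$ and pass to a convergent subsequence. By compactness, the limit lies in $\mathcal C\cap W$. ∎

### 4.4 Extracting a random walk

**Lemma 4.4.** *Let $K$ be a compact set of live states. For every sufficiently large $N$, there are $p\in(0,1)$, a time $k_0$, and a random vector $\xi$ uniform on a cube in $\mathcal Z$, such that for all $s\in K$ and $k\ge k_0$,*
$$
P_{k,N}(s)\ge p\cdot\mathrm{Law}(S+\xi). \tag{4.3}
$$
*Here $S$ is independent of $\xi$, and its law may depend on $s$ and $k$. If $\alpha_-=0$, we can take $S=S_0+z(s)$ with $z(s)\in\mathcal Z$, where $S_0$ has a fixed law supported on a compact set of live states.*

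**Proof.** Fix a live state $s$, and take the two step sequences of Proposition 4.2, of total length $N_s$. Select $\dim\mathcal E$ steps of the second sequence for which the Jacobian is invertible. Regard the intermediate state, the other steps of that sequence, and the bias corrections as parameters.

By the inverse function theorem with parameters, the selected steps cover a fixed cube $Q_s\subset\mathcal E$ with bounded Jacobian, for all parameters near their reference values. For starting states near $s$ and for large $k$, continuity shows that the parameters are this close with probability bounded below. Therefore
$$
P_{k,N_s}(\tilde s)\ge p_s\,\mathrm{Unif}(Q_s) \tag{4.4}
$$
for all $\tilde s$ in a neighborhood $U_s$ of $s$ and all large $k$. Shrinking the cube, we may take it to be closed, to consist of live states, and to have axes that include an orthonormal basis of $\mathcal Z$. Then $\mathrm{Unif}(Q_s)$ has the form $\mathrm{Law}(S+\xi)$.

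Cover $K$ by finitely many $U_s$, and shrink their cubes to a common side length. Further steps commute with adding $\xi$, so (4.3) holds for every $N\ge\max N_s$.

Now suppose $\alpha_-=0$. Choose $e^*$ with $Xe^*=r^*$, and put $s^*=(e^*,Ae^*,(Ae^*)^2)$, which is live. For small $\eta$, the set of states
$$
U=\{\|e-e^*\|<\eta,\ \|m-Ae\|<\eta,\ \|v-(Ae)^2\|<\eta\}
$$
lies in $U_{s^*}$ and is invariant under $\Phi_0$. The states from which $L$ steps in $I$ can lead into $U+\mathcal Z$ therefore form an open set that increases with $L$. By Lemma 4.3, followed by steps of size zero, these sets cover $K$. So every sufficiently large $L$ works for all of $K$.

For such an $L$, continuity and another finite cover give $P_{k,L}(s)(U+z(s))\ge c$ for some $z(s)\in\mathcal Z$, for all $s\in K$ and all large $k$. Apply (4.4) at $s^*$ to finish. ∎

**Proof of Theorem 3.2.** The state at time $k\ge T$ is a deterministic function of the state at time $T$. This function does not involve $y$ and commutes with translation by $\mathcal Z$. It therefore suffices to treat $k=T$, and we may assume that $T$ is large.

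Choose a compact set $K$ of live states with $e\in\mathcal R$ such that $K+\mathcal Z$ contains every attainable state with $V\le8C_0$. Fix $N$ for which Lemma 4.4 holds and $C_0\theta^N\le\frac12$. By translation, (4.3) extends to $K+\mathcal Z$.

*Visits to $K+\mathcal Z$.* Start from a live attainable state $s$ at a time $k\ge k_0$, and observe the chain in blocks of $N$ steps. By Lemma 4.1, a block multiplies $V$ in conditional expectation by at most $\frac34$ if it starts outside $K+\mathcal Z$. Since $V\ge c$, every block multiplies it by at most some $C_1\ge1$.

Let $n_i$ count the blocks among the first $i$ that start in $K+\mathcal Z$, and let $V_i$ be the value of $V$ after $i$ blocks. Then $V_i(4/3)^{i-n_i}C_1^{-n_i}$ is a supermartingale. Markov's inequality gives, for a sufficiently small $c>0$,
$$
\mathbb P[n_i\le ci]\le CV(s)e^{-ci}. \tag{4.5}
$$

*Part (a).* At each block that starts in $K+\mathcal Z$, toss an independent coin with success probability $p$. On success, draw the next state as $S+\xi$. On failure, draw it from the normalized remainder in (4.3).

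The construction commutes with translation by $\mathcal Z$, so we may omit the vectors $\xi$ during the run and add them at the end. After $t$ steps the state has the form
$$
\tilde s+\xi_1+\dots+\xi_L,
$$
where $L$ counts the successes and the i.i.d. sequence $(\xi_i)$ is independent of $(\tilde s,L)$. By (4.5) and a binomial tail bound, $\mathbb P[L\le ct]\le CV(s)e^{-ct}$.

Along the axes of the cube, the coordinates of $\xi_1+\dots+\xi_L$ are independent given $L$. Each is a sum of $L$ uniform variables, so it has a unimodal density bounded by $C/\sqrt L$. Shifting the sum by $z\in\mathcal Z$ therefore changes its law by at most $C\|z\|/\sqrt L$ in total variation. Hence
$$
\|P_{k,t}(s)-P_{k,t}(s+z)\|_{\rm TV}\le C\big(\|z\|+V(s)\big)/\sqrt t. \tag{4.6}
$$
Average over the state at time $k_0$, for which $\mathbb EV<\infty$ by Lemma 4.1. This proves (a).

*Part (b).* Couple the chains for $y$ and $y'$, imagining that the plateau continues forever. Run them independently until time $k_0$, and then block by block. Whenever both start a block in $K+\mathcal Z$, use a common coin, and on success use the same $S_0+\xi$ for both. Make all other draws independently. Let $\tau$ be the end of the first successful block.

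Write $V'$ for the value of $V$ on the second chain. A block multiplies $V+V'$ in conditional expectation by at most $\frac34$ when $V+V'>8C_0$. Otherwise both chains are in $K+\mathcal Z$. The argument for (4.5), applied to $V+V'$, therefore gives $\mathbb P[\tau>t]\le Ce^{-ct}$.

At time $\tau$ the two states differ by some $z\in\mathcal Z$, and $V\le C$ at both. Since the updates are bounded, $\|z\|\le C(1+\tau)$. Apply (4.6) conditionally on the history up to $\tau$. The laws at time $T$ differ by at most
$$
\mathbb P[\tau>T/2]+C\,\mathbb E[1+\tau]/\sqrt T=O(1/\sqrt T).\qquad∎
$$

## 5 Conclusion

Chance-level prediction by Adam and RMSProp does not require sparse features, tied coordinates, or unbalanced classes. With small positive damping and a long plateau of steps drawn from $[0,\alpha]$, it occurs on generic overparameterized least-squares problems, even when $d=n+1$.

The result is asymptotic, and the plateau it requires may be far longer than any practical run. It does not cover minibatches, exactly constant steps, or $\epsilon=0$. Nor does it cover AdaGrad, whose iterates with a constant step size converge on smooth convex problems that have a minimizer [19]. It would be valuable to estimate how quickly the weights spread, and to learn whether minibatch sampling can take the place of random step sizes.

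## A Full details of Lemma 3.1

By Cauchy–Schwarz, $\|u_k\|_\infty\le[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. Hence $\|g_{k+1}-g_k\|\le C\alpha_k$.

The vector $\hat m_k$ is an average of the $g_{k-i}$ with weights at most $\beta_1^i$. The vector $\hat v_k$ combines the $g_{k-i}^2$ with weights at most $\beta_2^i$ and total weight at most one. The triangle inequality therefore gives, entrywise,
$$
|\hat m_k-g_k|\le C_2a,\qquad\sqrt{\hat v_k}\le|g_k|+C_2a ,
$$
with $C_2$ independent of $a$. These bounds hold for all $k$ when $a=\alpha_+$. If $\alpha_k\to0$, they hold for any fixed $a>0$ and all large $k$.

If $|g_k[j]|\ge2C_2a$, it follows that $g_k[j]u_k[j]\ge g_k[j]^2/(4(|g_k[j]|+\epsilon))$. For the other coordinates, both sides are $O(a)$. Expanding the quadratic loss yields
$$
R_S[w_k]\le R_S[w_{k-1}]-\alpha_k\left(\frac{\|g_k\|_\infty^2}{4(\|g_k\|_\infty+\epsilon)}-Ca\right).
$$
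Since $\|g_k\|_\infty\ge\sqrt{\lambda/d}\,\|Xw_{k-1}-y\|$, the loss drops by at least $a\alpha_k$ whenever the residual norm exceeds $C_3(a+\sqrt{a\epsilon})$. One step changes that norm by at most $Ca$.

Taking $a=\alpha_+$ proves boundedness. Under slow decay, $\sum\alpha_k=\infty$ forces the residual norm below the threshold, and afterwards it exceeds the threshold by at most $Ca$. Letting $a\to0$ proves convergence. ∎

## B Full details of Proposition 4.2

In this appendix all steps use $\Phi_\alpha$, and we allow arbitrary real $\alpha$. From a state with $v>0$, the state after $N$ steps is a real analytic function on $\mathbb R^N$. Call a state *separated* if $v>0$ and none of the polynomials
$$
g[j],\qquad v[j]-g[j]^2,\qquad v[i]g[j]^2-v[j]g[i]^2\quad(i\ne j) \tag{B.1}
$$
vanishes at it. This is an open condition. A step of size zero multiplies each polynomial by $1$ or $\beta_2$. Write $\Theta(g)=A\varphi(g)$, where $\varphi(g)=g/(|g|+\epsilon)$.

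**Lemma B.1.** *Let $0\ne g\in\mathcal R$, and let $a\neq0$ be supported on two coordinates $i\neq j$. Then $t\mapsto\langle a,\Theta(g-t\Theta(g))\rangle$ is not identically zero on $\mathbb R$.*

**Proof.** Put $b=\Theta(g)$. It is nonzero because $g\in\mathcal R$ and $\langle g,\varphi(g)\rangle>0$. Group the indices $l$ with $b[l]\ne0$ according to the pair $(\kappa,t_0)=(|b[l]|,\,g[l]/b[l])$. Let $\sigma_{\kappa,t_0}$ be the restriction of $\operatorname{sign}(b)$ to one group. The function in question equals
$$
\text{const}-\sum_{(\kappa,t_0)}\langle a,A\sigma_{\kappa,t_0}\rangle\,\varphi(\kappa(t-t_0)).
$$
Suppose it vanishes identically. On each side of a breakpoint $t_0$ it is given by a rational function, and both rational functions must be zero. With $\tau=t-t_0$, subtracting them gives
$$
\sum_\kappa\langle a,A\sigma_{\kappa,t_0}\rangle\left(\frac{\kappa\tau}{\epsilon+\kappa\tau}-\frac{\kappa\tau}{\epsilon-\kappa\tau}\right)=0 .
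$$
The terms have distinct poles, so $\langle a,A\sigma_{\kappa,t_0}\rangle=0$ for every group. If there are at least two groups, this contradicts (G3). If there is only one, then $b\in\mathcal R$ is a multiple of a sign vector, which contradicts (G2). ∎

**Lemma B.2.** *Start from any state with nonzero gradient. No polynomial in (B.1) vanishes on all states reachable with real steps.*

**Proof.** Let $\Omega$ be the closure of the set of reachable states, and let $G$ be the set of gradients of states in $\Omega$. Take $g\in G$ and $t\in\mathbb R$. Many steps of size zero, followed by a step of size $t$, show that $\Omega$ contains a state with gradient $g-t\Theta(g)$ and with $v=g^2$. In particular, $G$ contains the line $g-t\Theta(g)$.

If $g[j]$ or $v[j]-g[j]^2$ vanishes on $\Omega$, then $\Theta(g)[j]=0$ throughout $G$. This contradicts Lemma B.1.

If the third polynomial vanishes on $\Omega$, then for all $g\in G$ and all $t$,
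$$
g[i]^2\big(g[j]-t\Theta(g)[j]\big)^2=g[j]^2\big(g[i]-t\Theta(g)[i]\big)^2 .
$$
Comparing the coefficients of $t$ and $t^2$ gives $g[i]\,\Theta(g)[j]=g[j]\,\Theta(g)[i]$ throughout $G$. By the first case, we can fix $g\in G$ with $g[j]\neq0$. Along the line $g_t=g-t\Theta(g)$, the pair $(g_t[i],g_t[j])$ is then a multiple of $(g[i],g[j])$, and it is nonzero for all but at most one $t$. Applying the same identity at $g_t$ and using continuity gives $g[i]\,\Theta(g_t)[j]=g[j]\,\Theta(g_t)[i]$ for all $t$. This again contradicts Lemma B.1. ∎

**Lemma B.3.** *Take steps of size zero from a separated state, and let $u_k$ be the update direction at step $k$. For every $k_1$, the vectors $(u_k,\beta_1^{-k}u_k,\beta_2^{-k}u_k)$ with $k\ge k_1$ span $\mathbb R^{3d}$. If $\beta_1=0$, the same holds in $\mathbb R^{2d}$ with the middle component omitted.*

**Proof.** The numbers $\gamma_j=v[j]/g[j]^2-1$ are distinct and nonzero, and
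$$
u_k[j]=\big(g[j]+\beta_1^k(m[j]-g[j])\big)f_j(\beta_2^k),\qquad f_j(t)=\frac1{|g[j]|\sqrt{1+\gamma_jt}+\epsilon}.
$$
The functions $f_j$ are linearly independent over the rational functions. To see this, write
$$
f_j(t)=\frac{|g[j]|\sqrt{1+\gamma_jt}-\epsilon}{g[j]^2(1+\gamma_jt)-\epsilon^2}.
$$
Continuing a linear relation around $-1/\gamma_j$ changes the sign of the $j$th root only. Subtracting the original relation forces the $j$th coefficient to vanish.

Suppose $(a,b,c)\in\mathbb R^{3d}$ is orthogonal to all the given vectors. Then $\sum_jQ_j(k)f_j(\beta_2^k)=0$ for $k\ge k_1$, where
$$
Q_j(k)=\big(a[j]+b[j]\beta_1^{-k}+c[j]\beta_2^{-k}\big)\big(g[j]+\beta_1^k(m[j]-g[j])\big).
$$
Expand $Q_j(k)=\sum_\vartheta\vartheta^kL_{j\vartheta}(\beta_2^k)$. Here the $L_{j\vartheta}$ are Laurent polynomials, and $\vartheta$ ranges over finitely many positive numbers, no two of which have a ratio that is an integer power of $\beta_2$.

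Put $H_\vartheta=\sum_jL_{j\vartheta}f_j$. If $H_\vartheta\not\equiv0$, then $\vartheta^kH_\vartheta(\beta_2^k)$ is asymptotic to a nonzero multiple of $(\vartheta\beta_2^l)^k$ for some integer $l$. These rates differ for different $\vartheta$, so such terms cannot sum to zero. Thus every $H_\vartheta$ vanishes, and by independence so does every $Q_j$.

The second factor of $Q_j(k)$ tends to $g[j]\ne0$, so the first factor vanishes for all large $k$. Since $1,\beta_1,\beta_2$ are distinct, $a=b=c=0$. When $\beta_1=0$, omit $b$ throughout. ∎

**Lemma B.4.** *From a separated state, there is a sequence of real steps at which the derivative of the final state with respect to the steps is onto $\mathcal E$.*

**Proof.** At a block of $N$ steps of size zero, the derivative with respect to $\alpha_k$ is
$$
-\big(u_k,\ (1-\beta_1^{N-k})Au_k,\ 2(1-\beta_2^{N-k})\,g\circ Au_k\big).
$$
By Lemma B.3, for large $N$ these vectors span $\mathbb R^d\times\mathcal R\times(g\circ\mathcal R)$.

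For a subspace $\mathcal G\subseteq\mathcal R$, put $\mathcal E_{\mathcal G}=\mathbb R^d\times\mathcal R\times\operatorname{span}(\mathcal G\circ\mathcal R)$. Suppose that a step sequence ends at a separated state with gradient $g\in\mathcal G$, and that the image of its derivative contains $\mathcal E_{\mathcal G}$. We have just achieved this with $\dim\mathcal G=1$. We show how to enlarge $\mathcal G$ when $\mathcal G\ne\mathcal R$.

By Lemma B.3, further steps of size zero produce a direction with $Au_k\notin\mathcal G$. Append $k-1$ steps of size zero and one small step $\alpha\ne0$. Each appended step uses the gradient $g$, so its derivative with respect to the state maps $\mathcal E_{\mathcal G}$ into itself. That derivative is invertible for small step sizes, because at size zero it is block triangular with diagonal blocks $1,\beta_1,\beta_2$. The image therefore still contains $\mathcal E_{\mathcal G}$. For small $\alpha$ the new state is separated, and its gradient $g'=g-\alpha Au_k$ lies outside $\mathcal G$.

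Now append a long block of steps of size zero. These steps contribute $\mathbb R^d\times\mathcal R\times(g'\circ\mathcal R)$ to the image, and the block merely rescales earlier directions of the form $(0,0,\delta v)$. So the image contains $\mathcal E_{\mathcal G+\mathbb Rg'}$. Repeating this reaches $\mathcal E_{\mathcal R}=\mathcal E$. ∎

**Proof of Proposition 4.2.** At a live state, the next direction $u$ satisfies $\langle m^+,u\rangle>0$ with $m^+\in\mathcal R$, so $Au\ne0$. All but at most one choice of the first step therefore give a nonzero gradient. Once the gradient is nonzero, each later step keeps it nonzero for all but at most one choice.

Among finite nonempty sequences of steps in $I$, choose one that maximizes the size of the support $J$ of the final $v$. Small perturbations cannot shrink this support, so we may assume that the final state $s'$ has nonzero gradient.

We claim that $J$ contains every coordinate. By maximality, $g[j]=0$ for all $j\notin J$ along every continuation with steps in $I$. Consider the modified recursion that uses the denominator $\epsilon$ in the coordinates outside $J$. It is analytic in all real steps, and it agrees with the true recursion for steps in $I$. Its gradient entries outside $J$ therefore vanish for all real steps. Then $v$ stays zero outside $J$, and the two recursions agree for all real steps. If some $j\notin J$ existed, this would contradict Lemma B.2. Hence $v>0$ at $s'$.

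By Lemma B.2, each polynomial in (B.1) is nonzero at some state reachable from $s'$. Padding with steps of size zero gives all these sequences a common length $L$. Each polynomial is then a nonzero analytic function on $\mathbb R^L$, and so is their product. A separated state is therefore reachable from $s'$.

Append the sequence from Lemma B.4. We obtain a point of some $\mathbb R^N$ at which the derivative is onto $\mathcal E$. One of its minors of order $\dim\mathcal E$ is thus a nonzero analytic function on $\mathbb R^N$, and such a function cannot vanish throughout the interior of $I^N$. ∎
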